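# On the distance from ill-conditioned polynomial eigenvalue problems to multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far a matrix polynomial with an ill-conditioned simple eigenvalue can be from having a multiple eigenvalue. For a complex matrix $A$ with a simple eigenvalue of condition number $k>1$, we prove that this distance (in the spectral norm) is at most $\frac{2}{3\sqrt3}\|A\|/(k-1)$, and that no smaller constant works for all sizes. We then consider suitably normalized matrix polynomials of fixed degree $m$ and size at most $n$, with nonsingular leading coefficients. When only the constant coefficient is perturbed, we find the worst-case distance up to a factor $1+o(1)$ as $k\to\infty$, uniformly in $n$. It is asymptotic to $(mn-1)(mnk)^{-mn/(mn-1)}$ for fixed $n$, and it levels off at $n\sim 2\log k/\log(2m+1)$. For other fixed perturbation weights, the same formula is an asymptotic upper bound and is attained up to a constant factor.

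## 1 Introduction

A large eigenvalue condition number signals that a small perturbation can create a multiple eigenvalue. Quantitative forms of this principle turn a first order quantity, which is easy to compute, into a bound on a distance that is much harder to find. It is natural to ask for the strongest bound of this kind.

In 1970, Ruhe [11] estimated the distance $d(A)$ from a matrix $A$ to the matrices with a multiple eigenvalue in terms of the condition number $k$ of a simple eigenvalue. In 1972, Wilkinson [18] proved that
$$d(A)\le \frac{\|A\|}{\sqrt{k^2-1}}\qquad(k>1).\tag{1}$$
Alam and Bora [1] identified $d(A)$ with the level at which pseudospectral components first meet; see [2] for the history and [8] for a recent survey. Papathanasiou and Psarrakos [9] extended Wilkinson's argument to matrix polynomials. They also extended Smith's formula [13], which expresses $k$ through the distances between eigenvalues. Recently, Colbrook [4, Lemma 2.1] used Koebe's theorem to obtain an estimate which implies $d(A)\le 8g/k$, where $g$ is the distance to the nearest other eigenvalue. With Smith's formula, this gives $d(A)=O(k^{-n/(n-1)})$ for $n\times n$ contractions. As far as we know, the best constants in these bounds have not been determined, even for matrices.

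In this article, we determine how far the Wilkinson-type bounds of [9, 18] can be improved when the multiple eigenvalue may lie anywhere. Section 2 contains the definitions, including the normalization (3) under which matrix polynomials are compared. In Section 3, we improve (1) by a factor that tends to $2/(3\sqrt3)=0.3849\ldots$ as $k\to\infty$. In Section 4, we construct ill-conditioned matrix polynomials that stay far from multiplicity, and deduce that this factor is optimal. In Section 5, we derive two restrictions on the size of a pseudospectral component. Finally, in Section 6, we combine them with a theorem of Dubinin [5] to prove that the construction is asymptotically extremal, for each fixed degree and uniformly in the size. The asymptotic formula is exact for perturbations of the constant coefficient, and correct up to a constant factor for other fixed weights.

## 2 Preliminaries on matrix polynomials and harmonic measure

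Let
$$P(\lambda)=A_m\lambda^m+\cdots+A_1\lambda+A_0,\qquad A_j\in\mathbb C^{n\times n},\quad \det A_m\ne0 .$$
It has $N=mn$ eigenvalues, counting multiplicities, and we always assume $N\ge2$. We write $\|\cdot\|$ for the spectral norm and $s_{\min}$ for the smallest singular value.

### 2.1 Weighted perturbations and distance to multiplicity

Fix weights $w_0>0$ and $w_1,\dots,w_m\ge0$, and put $w(x)=\sum_jw_jx^j$. We scale them so that $w(1)=1$. Let $\mathcal B(P,\varepsilon)$ be the set of all $\sum_j(A_j+\Delta_j)\lambda^j$ with complex $\Delta_j$ satisfying $\|\Delta_j\|\le\varepsilon w_j$. The eigenvalues of its members form the *pseudospectrum* [17]
$$\sigma_\varepsilon(P)=\{z\in\mathbb C:\ s_{\min}(P(z))\le\varepsilon\, w(|z|)\}.$$

Let $\lambda_0$ be a simple eigenvalue, with unit right and left eigenvectors $x_0$ and $y_0$. The residue of $P(z)^{-1}$ at $\lambda_0$ is $x_0y_0^*/(y_0^*P'(\lambda_0)x_0)$. Hence the *condition number* of $\lambda_0$ [9, 16] is
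$$k(P,\lambda_0)=\frac{w(|\lambda_0|)}{|y_0^*P'(\lambda_0)x_0|}=w(|\lambda_0|)\,\|\operatorname{Res}_{\lambda_0}P^{-1}\|.\tag{2}$$

The *distance to multiplicity* is
$$d(P)=\inf\{\varepsilon\ge0:\ \det Q(\lambda)\text{ has a multiple zero for some }Q\in\mathcal B(P,\varepsilon)\}.$$
It is at most the distance $\operatorname{dist}(P,\lambda_0)$ of [9], where the multiple eigenvalue must be $\lambda_0$ itself. A matrix $A$ corresponds to $P(\lambda)=\lambda I-A$ with $w_0=1$ and $w_1=0$.

### 2.2 The worst-case distance

We call $P$ *normalized* if
$$\|A_m^{-1}\|\le1\qquad\text{and}\qquad \|A_0\|+\sum_{j=1}^{m-1}2^{m-j}\|A_j\|\le1 .\tag{3}$$
For a matrix, this means $\|A\|\le1$. For every $P$, some rescaling $cP(\rho\lambda)$ with $c,\rho>0$ is normalized. The factors $2^{m-j}$ are discussed at the end of Section 6.

For a normalized $P$, set
$$\eta=\sum_{j=1}^{m-1}2^{m-j}\|A_j\|,\qquad R=(1-\eta/2)^{1/m}.$$
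Then $\|A_0\|\le1-\eta$ and $\sum_{j<m}\|A_j\|\le R^m\le1$. It follows that
$$s_{\min}(P(z))\ge|z|^{m-1}(|z|-R)\qquad(|z|\ge R).\tag{4}$$
In particular, the eigenvalues lie in the disc $|z|\le R$. For $\varepsilon\le1/2$, the set $\sigma_\varepsilon(P)$ lies in the disc $|z|\le2$, where $w(|z|)\le w(2)\le2^m$.

Let $W_{m,n}(K)$ be the supremum of $d(P)$ over the normalized $P$ of degree $m$ and size *at most* $n$ that have a simple eigenvalue with $k(P,\lambda_0)\ge K$. To describe it, put
$$f(t)=t(1-t^{2m}),\qquad t_*=(2m+1)^{-1/(2m)},\qquad c_m=f(t_*)=\frac{2m}{(2m+1)^{1+1/(2m)}}.$$
The function $f$ is concave for $t\ge0$ and has its maximum at $t_*$. Thus $F(t)=f(\min\{t,t_*\})$ is concave and nondecreasing, and $f\le F$. Define
$$t_N(K)=(NK)^{-1/(N-1)},\qquad \Phi_N(K)=\frac{N-1}{NK}\,F(t_N(K)).\tag{5}$$
For $K\ge1$, both quantities increase with $N$ and decrease with $K$.

### 2.3 Components of the pseudospectrum

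The following lemma is essentially known; see [1] for matrices and [3] for matrix polynomials. We include a proof that covers all weights.

**Lemma 1.** *Let $0<\varepsilon<d(P)$ and $\varepsilon w_m\|A_m^{-1}\|<1$. Then a connected subset of $\sigma_\varepsilon(P)$ contains at most one eigenvalue of $P$.*

*Proof.* Every member of the compact convex set $\mathcal B=\mathcal B(P,\varepsilon)$ has $N$ distinct eigenvalues. They can therefore be labelled as continuous functions $\lambda_1(Q),\dots,\lambda_N(Q)$ on $\mathcal B$. The compact sets $\lambda_i(\mathcal B)$ cover $\sigma_\varepsilon(P)$, and it suffices to prove that they are disjoint.

Fix $\mu=|\mu|e^{\mathrm i\vartheta}\in\sigma_\varepsilon(P)$. The set $\mathcal B_\mu=\{Q\in\mathcal B:\det Q(\mu)=0\}$ is the disjoint union of the closed sets $\{Q:\lambda_i(Q)=\mu\}$. So we only need to show that $\mathcal B_\mu$ is connected.

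Let $S$ be the set of unit vectors $v$ with $\|P(\mu)v\|\le\varepsilon w(|\mu|)$. For $v\in S$, the matrix polynomial
$$Q_v(\lambda)=P(\lambda)-\frac{w(e^{-\mathrm i\vartheta}\lambda)}{w(|\mu|)}\,P(\mu)vv^*$$
belongs to $\mathcal B$ and satisfies $Q_v(\mu)v=0$. If $Q\in\mathcal B_\mu$ and $v$ is a unit null vector of $Q(\mu)$, then $v\in S$, and the segment from $Q$ to $Q_v$ lies in $\mathcal B_\mu$.

It remains to see that $S$ is connected. Fix a unit right singular vector $v_0$ for $s_{\min}(P(\mu))$. Given $v\in S$, choose $|\zeta|=1$ with $(\zeta v_0)^*v\ge0$. After normalization, the vectors $v+\tau\zeta v_0$ with $\tau\ge0$ lie in $S$. They join $v$ to the circle of unimodular multiples of $v_0$, which also lies in $S$. ∎

### 2.4 Harmonic measure

Let $\Omega$ be a bounded domain, and let $\omega$ be its harmonic measure at a point $\lambda_0\in\Omega$ [10]. This is a probability measure on $\partial\Omega$. It satisfies $u(\lambda_0)\le\int u\,d\omega$ for every $u$ that is subharmonic near $\overline\Omega$, with equality if $u$ is harmonic. The *inner radius* of $\Omega$ at $\lambda_0$ is
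$$r=\exp\int\log|z-\lambda_0|\,d\omega(z).$$
Since $\int z\,d\omega=\lambda_0$, Jensen's inequality gives
$$\int|z|^2d\omega=|\lambda_0|^2+\int|z-\lambda_0|^2d\omega\ \ge\ |\lambda_0|^2+r^2.\tag{6}$$

**Lemma 2.** *Let $M(z)$ be a matrix function that is holomorphic near $\overline\Omega$, except for at most a simple pole at $\lambda_0$. Then*
$$w(|\lambda_0|)\,\|\operatorname{Res}_{\lambda_0}M\|\le r\int w(|z|)\,\|M(z)\|\,d\omega(z).$$

*Proof.* The function $\log\|(z-\lambda_0)M(z)\|$ is subharmonic. So is $\log w(|z|)$, because $\log w(e^x)$ is convex and nondecreasing. Apply the defining inequality of $\omega$ to their sum, and then Jensen's inequality. ∎

## 3 An improved Wilkinson bound for matrices

We first treat matrices, where the argument gives an explicit inequality. The idea is to apply Lemma 2 to the inverse of the characteristic function of a contraction [14], rather than to its resolvent. The comparison (7) between their norms belongs to that classical theory, and we derive it for completeness.

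**Theorem 3.** *If $A\in\mathbb C^{n\times n}$ has a simple eigenvalue $\lambda_0$ with condition number $k>1$, then*
$$d(A)\le\frac{2}{3\sqrt3}\,\frac{\|A\|}{k-1}.$$

*Proof.* We may assume $\|A\|=1$ and $d(A)>0$. Then $|\lambda_0|<1$, since otherwise $A^*x_0=\overline{\lambda_0}x_0$ and $k=1$. Let $0<\varepsilon<d(A)$, and let $\Omega$ be the component containing $\lambda_0$ of
$$\{z:\ |z|<1,\ s_{\min}(zI-A)<\varepsilon\}.$$
By Lemma 1, $\overline\Omega$ contains no other eigenvalue.

Put $D=(I-A^*A)^{1/2}$ and $D_*=(I-AA^*)^{1/2}$. For $z$ outside the spectrum, put
$$G=(zI-A)^{-1},\qquad X(z)=DGD_*-A^*,\qquad h=1-|z|^2 .$$
Since $AG=GA=zG-I$, for every vector $v$ we have
$$\begin{bmatrix}A&D_*\\ D&-A^*\end{bmatrix}\begin{bmatrix}GD_*v\\ v\end{bmatrix}=\begin{bmatrix}zGD_*v\\ X(z)v\end{bmatrix}.$$
The block matrix is unitary, so $\|X(z)v\|^2=\|v\|^2+h\|GD_*v\|^2$. Moreover,
$$GD_*^2G^*=hGG^*+zG+\bar zG^*-I.$$
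For $|z|\le1$, it follows that
$$\|X(z)\|^2\le1+h\left(h\|G\|^2+2|z|\|G\|-1\right)=(h\|G\|+|z|)^2.\tag{7}$$
At each point of $\partial\Omega$, either $\|G\|=1/\varepsilon$ or $h=0$. Hence $\|X(z)\|\le h/\varepsilon+1$ there.

Let $h_0=1-|\lambda_0|^2$. Since $\|Dx_0\|^2=\|D_*y_0\|^2=h_0$, the residue of $X$ at $\lambda_0$ has norm $h_0k$. Lemma 2 and (6) yield
$$h_0k\le r\left(\frac{h_0-r^2}{\varepsilon}+1\right).$$
Integrating $\log|z-\lambda_0|\le\log|1-\overline{\lambda_0}z|$ against $\omega$ gives $r\le h_0$. Consequently,
$$\varepsilon(k-1)\le r\left(1-\frac{r^2}{h_0}\right)\le r(1-r^2)\le\frac{2}{3\sqrt3}.$$
Letting $\varepsilon\to d(A)$ completes the proof. ∎

This bound is smaller than (1) whenever $k>31/23$. By a shift, $\|A\|$ may be replaced by $\|A-cI\|$ for any $c\in\mathbb C$. In the same range of $k$, it therefore also improves the bound $\|A-\lambda_0I\|/\sqrt{k^2-1}$ that [9, Theorem 4] gives for $d(A)$.

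## 4 Ill-conditioned matrix polynomials far from multiplicity

Let $J$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. For $0<\delta<1$, consider
$$P_\delta(\lambda)=\lambda^mI-J-\delta\lambda\,e_ne_1^T,\qquad p(\lambda)=\det P_\delta(\lambda)=\lambda^N-\delta\lambda .$$
Put $\zeta=z^m$ and
$$u=(1,\zeta,\dots,\zeta^{n-1})^T,\qquad v=(\zeta^{n-1},\dots,\zeta,1)^T,\qquad L=\sum_{i=1}^{n-1}\zeta^{i-1}(J^T)^i .$$
Multiplication gives $P_\delta(z)u=p(z)e_n$ and $P_\delta(z)L=e_nv^T-I$. Hence
$$P_\delta(z)^{-1}=\frac{uv^T}{p(z)}-L .$$
The residue at the simple eigenvalue $0$ is $-e_1e_n^T/\delta$, and
$$\|P_\delta(z)^{-1}\|\le\frac1{(1-|z|^{2m})\,|p(z)|}+\frac1{1-|z|}\qquad(|z|<1).\tag{8}$$
From $\|(\zeta I-J)^{-1}\|\le\sum_{i=1}^n|\zeta|^{-i}$, we also get
$$s_{\min}(P_\delta(z))\ge|z|\left(\frac{\min\{|z|,1\}^{N-1}}{N}-\delta\right).\tag{9}$$

**Theorem 4.** *Fix $m$ and the weights. As $K\to\infty$, uniformly in $n$,*
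$$W_{m,n}(K)\ge\left(\frac{w_0^2}{w(2)}-o(1)\right)\Phi_{mn}(K).$$
*This lower bound is achieved by monic matrix polynomials.*

*Proof.* Put $\delta=w_0/K$, $t=(\delta/N)^{1/(N-1)}$ and
$$\varphi=\Phi_N(1/\delta)=(1-1/N)\,\delta F(t).$$
Since $t\ge w_0t_N(K)$ and $F$ is concave with $F(0)=0$, we have $\varphi\ge w_0^2\Phi_N(K)$. We consider two cases.

(i) Suppose that $t\le t_*$. Let $\Gamma$ be the union of the circle $|z|=t$ and the $N-1$ rays $\{z:|z|\ge t,\ z^{N-1}<0\}$. Its complement has $N$ components, and each contains one zero of $p$. We claim that
$$\inf_{z\in\Gamma}s_{\min}(P_\delta(z))\ge(1-o(1))\,\varphi .\tag{10}$$

Fix $s\in(t_*,1)$. On the circle,
$$(1-|z|^{2m})|p(z)|\ge f(t)(\delta-t^{N-1})=\varphi .$$
On the part of the rays where $|z|\le s$, the same quantity is at least
$$\delta f(|z|)\ge\delta\min\{f(t),f(s)\}\ge\varphi f(s)/c_m .$$
Since $\varphi\le\delta\to0$, inequality (8) gives $s_{\min}(P_\delta(z))\ge(f(s)/c_m-o(1))\varphi$ for $z\in\Gamma$ with $|z|\le s$.

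For $|z|\ge s$, observe that
$$\frac{s^{N-1}}{N\delta}=\frac{(s/t)^{N-1}}{N^2}\longrightarrow\infty$$
uniformly in $N$. The left side shows this for bounded $N$. The right side shows it for large $N$, because $s/t\ge s/t_*>1$. By (9), $s_{\min}(P_\delta(z))\ge\delta\ge\varphi$ for $|z|\ge s$ once $\delta$ is small. Letting $s$ decrease to $t_*$ proves (10).

Next we normalize. If $m\ge2$, let $\hat P=P_\delta$. If $m=1$, then $n\ge2$, and we let
$$\hat P(\lambda)=(I+\delta e_ne_1^T)P_\delta(\lambda)=\lambda I-(J+\delta e_ne_2^T).$$
In both cases, the $(1,n)$ entry of $\operatorname{Res}_0\hat P^{-1}$ is $-1/\delta$. With $\rho=1+2^m\delta$, the matrix polynomial $\tilde P(\lambda)=\rho^{-m}\hat P(\rho\lambda)$ is monic and normalized, and $k(\tilde P,0)\ge w_0/\delta=K$. By (10), $s_{\min}(\tilde P(z))\ge(1-o(1))\varphi$ on $\rho^{-1}\Gamma$.

Thus $\sigma_\varepsilon(\tilde P)$ misses $\rho^{-1}\Gamma$ for some $\varepsilon=(1-o(1))\varphi/w(2)$. Along the segment from $\tilde P$ to any member of $\mathcal B(\tilde P,\varepsilon)$, the $N$ eigenvalues move continuously and cannot cross $\rho^{-1}\Gamma$. They remain distinct, so $d(\tilde P)\ge\varepsilon$.

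(ii) Suppose that $t>t_*$. Let $n'<n$ be the largest size with $t_{mn'}(1/\delta)\le t_*$, and put $N'=mn'$. Then $N'\to\infty$ as $\delta\to0$, and
$$t_*<t_{N'+m}(1/\delta)\le t_{N'}(1/\delta)^{(N'-1)/(N'+m-1)}.$$
Hence $t_{N'}(1/\delta)\to t_*$, and $\Phi_{N'}(1/\delta)=(1-o(1))c_m\delta\ge(1-o(1))\varphi$. Case (i), applied with size $n'$, completes the proof. ∎

Taking $m=1$, $w_0=1$ and $n$ large, and noting that $c_1=2/(3\sqrt3)$, we obtain the following.

**Corollary 5.** *The constant $2/(3\sqrt3)$ in Theorem 3 cannot be replaced by a smaller constant independent of $n$.*

For example, let $n=21$, $\delta=21/3^{10}$ and $A=J+\delta e_{21}e_2^T$, so that $t=t_*=1/\sqrt3$. The eigenvalue $0$ has condition number $\sqrt{1+\delta^{-2}}\approx2811.86$. Wilkinson's bound and [9, Theorem 4] both give $d(A)\le3.56\cdot10^{-4}$. On $\Gamma$, we may use (8) for $|z|\le0.88$ and (9) elsewhere. Together with Theorem 3, this gives
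$$1.30\cdot10^{-4}\le d(A)\le1.37\cdot10^{-4}.$$

## 5 The size of a pseudospectral component

Throughout this section, $P$ is normalized, $\lambda_0$ is a simple eigenvalue, $k=k(P,\lambda_0)$, and
$$0<\varepsilon<d(P),\qquad\varepsilon\le2^{-m}.$$
Let $\Omega$ be the component containing $\lambda_0$ of $\{z:s_{\min}(P(z))<\varepsilon w(|z|)\}$, and let $r$ be its inner radius at $\lambda_0$. The set $\overline\Omega$ lies in $|z|\le2$, so $r\le2$ by (6). By Lemma 1, it contains no other eigenvalue. On $\partial\Omega$, we have $s_{\min}(P(z))=\varepsilon w(|z|)\le1$. Lemma 2 with $M=P^{-1}$ gives
$$\beta:=k\varepsilon/r\le1 .\tag{11}$$
Since $k\varepsilon=r\beta$, we can bound $\varepsilon$ by bounding $r$ and $\beta$.

The bound on $r$ follows Elsner's idea [6] of estimating the determinant on the pseudospectrum. As in [15], we use a Blaschke product in place of the characteristic polynomial.

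**Proposition 6.** *If $\gamma>2^{m+1}\varepsilon$, then*
$$r^{N-1}\le\frac{2^{m+1}(1+\gamma)^NR^N}{\gamma\,k}.$$

*Proof.* Put $\rho=(1+\gamma)R$. By (4), $s_{\min}(P(z))\ge\gamma R^m\ge\gamma/2$ for $|z|\ge\rho$. On $\overline\Omega$, we have $s_{\min}(P(z))\le2^m\varepsilon<\gamma/2$. Hence $\overline\Omega$ lies in the open disc $|z|<\rho$.

Let $\lambda_1,\dots,\lambda_N$ be all the eigenvalues, and put
$$B(z)=\prod_{i=1}^N\frac{\rho(z-\lambda_i)}{\rho^2-\overline{\lambda_i}z}.$$
The function $B(z)P(z)^{-1}$ is holomorphic for $|z|\le\rho$, and its norm is at most $2/\gamma$ on the circle. By the maximum principle,
$$|B(z)|\le\frac2\gamma\,s_{\min}(P(z))\le\frac{2^{m+1}\varepsilon}{\gamma}\qquad(z\in\overline\Omega).\tag{12}$$

Let $g(z,\xi)=\log\frac{|\rho^2-\bar\xi z|}{\rho|z-\xi|}$ be the Green function of the disc. Integrating first in $z$, we find
$$\iint\log|\rho^2-\bar\xi z|\,d\omega\,d\omega=\log(\rho^2-|\lambda_0|^2),\qquad\iint\log|z-\xi|\,d\omega\,d\omega\ge\log r .$$
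So the Green energy $\iint g\,d\omega\,d\omega$ is at most $\log(\rho/r)$.

Let $\nu$ be the probability measure on $\overline\Omega$ of least Green energy. By Frostman's theorem for Green potentials [12, Section II.5], the potential $\int g(z,\xi)\,d\nu(z)$ is at most this least energy at every point $\xi$ of the disc. Therefore
$$\int\log|B|\,d\nu=-\sum_{i=1}^N\int g(z,\lambda_i)\,d\nu(z)\ge N\log(r/\rho).$$
By (12) and (11), $(r/\rho)^N\le2^{m+1}\varepsilon/\gamma\le2^{m+1}r/(\gamma k)$, as required. ∎

The next proposition shows that $\beta$ must be smaller than $1$ when the component is large. It replaces the characteristic function argument of Section 3, and is related to Misra's curvature inequality for contractions [7].

**Proposition 7.** *Let $q=\max\{0,\ r^m-\sum_{j=1}^{m-1}\|A_j\|r^j\}$. Then*
$$q^2\le\|A_0\|^2(1-\beta)+16^m\sqrt\varepsilon .$$

*Proof.* Put $b=\sum_{j=1}^{m-1}\|A_j\|r^{j-m}$. We may assume $b<1$, so that $q=(1-b)r^m$. Define
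$$\alpha_0=\frac{\|A_0\|^2}{1-b},\qquad\alpha_j=\|A_j\|r^{m-j}\quad(1\le j<m),$$
$$\alpha(z)=\sum_{j<m}\alpha_j|z|^{2j},\qquad h(z)=\alpha(z)-|z|^{2m}.$$

Let $T$ be the block row with blocks $A_m^{-1}A_j/\sqrt{\alpha_j}$ for $0\le j<m$, where a block is zero if $A_j=0$. Then $\|T\|^2\le(1-b)+b=1$. Let $\Lambda(z)$ be the block column with blocks $\sqrt{\alpha_j}\,z^jI$, so that $T\Lambda(z)=A_m^{-1}P(z)-z^mI$. The matrix polynomial $U(z)=(I-T^*T)^{1/2}\Lambda(z)$ satisfies
$$\|U(z)x\|^2=\alpha(z)-\|A_m^{-1}P(z)x-z^mx\|^2$$
for every unit vector $x$. In particular,
$$\|U(z)\|^2\le\alpha(z),\qquad\|U(z)x\|^2\le h(z)+2|z|^m\|P(z)x\|,\qquad\|U(\lambda_0)x_0\|^2=h(\lambda_0).\tag{13}$$
Apply the same construction to $P^T$ and transpose the result. This gives a matrix polynomial $V(z)$ that satisfies (13), with $y^*V(z)$, $y^*P(z)$ and $y_0$ in place of $U(z)x$, $P(z)x$ and $x_0$.

Let $M=UP^{-1}V$. By (2) and (13),
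$$w(|\lambda_0|)\,\|\operatorname{Res}_{\lambda_0}M\|=k\,h(\lambda_0).$$
For $z\in\partial\Omega$, put $s=s_{\min}(P(z))=\varepsilon w(|z|)\le1$. Split the singular value decomposition of $P(z)^{-1}$ into two parts, according as the singular value of $P(z)$ is at most $\sqrt s$ or not. The first part is nonempty, and by (13) it contributes at most $(h(z)+2|z|^m\sqrt s)/s$ to $\|M(z)\|$. The second contributes at most $\alpha(z)/\sqrt s$. Hence
$$\varepsilon w(|z|)\,\|M(z)\|\le h(z)+e,\qquad e=2^{m/2}\sqrt\varepsilon\,\max_{|z|\le2}\left(2|z|^m+\alpha(z)\right).$$
Lemma 2 now gives $\beta h(\lambda_0)\le\int h\,d\omega+e$. Writing $\mu_j=\int|z|^{2j}d\omega$ and $E_j=\mu_j-\beta|\lambda_0|^{2j}$, this becomes
$$E_m\le\alpha_0(1-\beta)+\sum_{j=1}^{m-1}\alpha_jE_j+e.\tag{14}$$

By (6), $\mu_j\ge\mu_1^j\ge|\lambda_0|^{2j}+r^{2j}$ for $j\ge1$. Since $\beta\le1$, we get $E_j\ge r^{2j}$. Hölder's inequality gives $\mu_m\ge\mu_j\mu_{m-j}$. Thus, for $1\le j<m$,
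$$E_m\ge\mu_{m-j}E_j\ge r^{2(m-j)}E_j .$$
The sum in (14) is therefore at most $bE_m$, and so
$$(1-b)r^{2m}\le(1-b)E_m\le\alpha_0(1-\beta)+e .$$
Multiplying by $1-b$ yields $q^2\le\|A_0\|^2(1-\beta)+(1-b)e$.

Finally, $r\le2$ and $\sum_{j<m}\|A_j\|\le1$ imply $(1-b)\alpha(z)\le4^m$ for $|z|\le2$. Also $2|z|^m\le4^m$ there. Hence $(1-b)e\le2\cdot4^m2^{m/2}\sqrt\varepsilon\le16^m\sqrt\varepsilon$. ∎

## 6 The worst-case distance to multiplicity

When the size is fixed, the extremal problem reduces to a question of Smale on scalar polynomials, which was answered by Dubinin.

**Theorem 8** (Dubinin [5]). *Every polynomial $p(z)=z^N+\cdots+a_1z$ with $N\ge2$ has a critical point $\xi$ such that*
$$|p(\xi)|\le(N-1)\left(|a_1|/N\right)^{N/(N-1)}.$$

**Proposition 9.** *Fix $m$, $n$, the weights and $C>0$. Suppose that a sequence of normalized $n\times n$ matrix polynomials of degree $m$ has simple eigenvalues $\lambda_0$ with*
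$$k=k(P,\lambda_0)\to\infty\qquad\text{and}\qquad d(P)>Ck^{-N/(N-1)}.$$
*Then $C\le(N-1)N^{-N/(N-1)}$.*

*Proof.* Put $\tau=k^{-1/(N-1)}$ and $\varepsilon=C\tau^N$, and use the notation of Section 5. Let
$$p=\det(A_m^{-1}P),\qquad H=pP^{-1}=\operatorname{adj}(A_m^{-1}P)\,A_m^{-1}.$$
Then
$$\sigma_\varepsilon(P)=\{z:\ |p(z)|\le\varepsilon\,w(|z|)\,\|H(z)\|\}.\tag{15}$$
After passing to a subsequence, $A_m^{-1}P\to P_\infty$, $H\to H_\infty$ and $\lambda_0\to a$. Put $\chi=w(|a|)\|H_\infty(a)\|$.

We first show that all the eigenvalues $\lambda_1,\dots,\lambda_N$ tend to $a$. By (11), $r\ge C\tau$. So $|z-\lambda_0|$ takes every value in $[0,C\tau]$ on the connected set $\overline\Omega$. One of the $N+1$ numbers $jC\tau/N$, $0\le j\le N$, differs from every $|\lambda_i-\lambda_0|$ by at least $C\tau/(2N)$. Hence there is a point $z_0\in\overline\Omega$ with
$$|z_0-\lambda_i|\ge C\tau/(2N)\qquad(1\le i\le N).$$
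By (15), the product $|p(z_0)|$ of these distances is $O(\tau^N)$. Each of them is therefore $O(\tau)$, and $z_0$ and all the eigenvalues tend to $a$. Since $|p(z_0)|/\varepsilon$ is bounded away from zero, (15) also gives $\chi>0$.

Fix $0<\chi'<\chi$. The set $\{z:|p(z)|<\chi'\varepsilon\}$ shrinks to $a$, so eventually it lies in $\sigma_\varepsilon(P)$. The zeros of $p$ are simple because $d(P)>0$. By Lemma 1, each component of this set contains at most one of them. Thus $p$ maps each component properly onto a disc with degree one, and has no critical point there. Theorem 8, applied to $p(\lambda_0+z)$, gives
$$\chi'\varepsilon\le(N-1)\left(|p'(\lambda_0)|/N\right)^{N/(N-1)}.$$
By (2), or equivalently by the Smith-type formula of [9, Theorem 8],
$$|p'(\lambda_0)|=\frac{w(|\lambda_0|)\,\|H(\lambda_0)\|}{k}=(\chi+o(1))\,\tau^{N-1}.$$
Passing to the limit and letting $\chi'\to\chi$, we obtain
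$$C\le(N-1)N^{-N/(N-1)}\chi^{1/(N-1)}.$$

It remains to prove $\chi\le1$. Since $|a|\le1$ and $\|A_m^{-1}\|\le1$, we have $\chi\le\|\operatorname{adj}P_\infty(a)\|$. Also, $P_\infty$ is monic with determinant $(\lambda-a)^N$, and the norms of its lower coefficients sum to at most $1$.

(i) If $m=1$, then after a unitary similarity $P_\infty(a)$ is strictly upper triangular, with entries of modulus at most $1$. Its adjugate has at most one nonzero entry, which is the product of the superdiagonal entries up to sign. So $\chi\le1$.

(ii) If $m\ge2$, let $b\le1$ be the norm of the coefficient of $\lambda^{m-1}$ in $P_\infty$. This coefficient has trace $-Na$, so $|a|\le b/m\le b/2$. Hence
$$\|P_\infty(a)\|\le|a|^m+b|a|^{m-1}+1-b\le\tfrac b4+\tfrac b2+1-b\le1 ,$$
and $\chi\le\|P_\infty(a)\|^{n-1}\le1$. ∎

We can now prove the main result.

**Theorem 10.** *Fix the degree $m$, and fix weights with $w_0>0$ and $w(1)=1$. Let $W_{m,n}(K)$ be the worst-case distance under the normalization (3), and let $\Phi_N$ be given by (5). Then, as $K\to\infty$, uniformly in all $n$ with $mn\ge2$,*
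$$\frac{w_0^2}{w(2)}-o(1)\ \le\ \frac{W_{m,n}(K)}{\Phi_{mn}(K)}\ \le\ 1+o(1).$$
*In particular, if only the constant coefficient is perturbed, then*
$$W_{m,n}(K)\sim\frac{mn-1}{mn}\cdot\frac{t(1-t^{2m})}{K},\qquad t=\min\left\{(mnK)^{-\frac1{mn-1}},\ (2m+1)^{-\frac1{2m}}\right\}.$$

*Proof.* The lower bound is Theorem 4. Suppose that the upper bound fails. By the monotonicity of $\Phi_N(K)$, there are a number $\theta>1$ and a sequence of normalized matrix polynomials with $k=k(P,\lambda_0)\to\infty$ and
$$d(P)>\varepsilon:=\theta\,\Phi_N(k),$$
where $N$ is the number of eigenvalues of $P$. For fixed $N$, we have $\Phi_N(k)\sim(N-1)(Nk)^{-N/(N-1)}$. So Proposition 9 forces $N\to\infty$.

Since $\varepsilon\to0$, Section 5 applies. Write $t=t_N(k)$. The definition of $\varepsilon$, and Proposition 6 with arbitrarily small fixed $\gamma$, give
$$r\beta=(\theta+o(1))F(t),\qquad r\le(1+o(1))Rt .\tag{16}$$
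Pass to a subsequence along which $r$, $\beta$, $\eta$ and $t$ converge. If $r\to0$, then
$$r\beta\le r\le(1+o(1))\min\{r,t\}\le(1+o(1))F(t),$$
which contradicts (16).

From now on, the letters $r,\beta,\eta,R,t$ denote the limits. We have $0<r\le Rt$ and $r\beta=\theta F(t)>F(t)$. By Proposition 7 and the definition of $\eta$,
$$r^m-\eta\,2^{-m}\max\{1,(2r)^{m-1}\}\le(1-\eta)\sqrt{1-\beta}.\tag{17}$$
We reach a contradiction by showing that $r\beta\le F(t)$.

(i) Suppose that $r>1/2$ or $\eta=0$. The left side of (17) is $r^m(1-\eta/(2r))$, which is positive and at least $r^m(1-\eta)$. Thus $\eta<1$ and $\beta\le1-r^{2m}$. Hence $r\beta\le f(r)\le F(t)$.

(ii) Suppose that $r\le1/2$ and $\eta>0$, so that $m\ge2$. Now (17) gives $1-\beta\ge r^{2m}-2\eta\,4^{-m}$. Since $4^m\ge8m$,
$$r\beta\le f(r)+\frac{r\eta}{4m}.$$
Put $r'=r(1+\eta/(2m))$. As $R\le1-\eta/(2m)$, we have $r'\le r/R\le t$. For $m\ge2$, the derivative of $f$ is at least $1/2$ on $[0,5/9]$, and $f(5/9)>1/2$. If $r'\le5/9$, it follows that $r\beta\le f(r')\le F(t)$. If $r'>5/9$, then $r\beta\le1/2<f(5/9)\le F(t)$. ∎

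Evaluating $\Phi_{mn}(K)$ gives the two main regimes.

**Corollary 11.** *Fix $m$, assume (3), and suppose that only the constant coefficient is perturbed. Let $K\to\infty$.*

(a) *If $n$ is fixed, then $W_{m,n}(K)\sim(mn-1)\,(mnK)^{-mn/(mn-1)}$.*

(b) *If $n/\log K\to\ell\in(0,\infty]$, then $K\,W_{m,n}(K)\to F(e^{-1/(m\ell)})$. This limit equals $c_m$ exactly when $\ell\ge2/\log(2m+1)$.*

Thus the order $1/K$ of the Wilkinson-type bounds is attained only when the size is at least of order $\log K$. The best asymptotic constants valid for all sizes are $c_1\approx0.3849$, $c_2\approx0.5350$, $c_3\approx0.6197$, and so on.

The better exponent in (a) requires that the multiple eigenvalue be free to move. For example, the matrix
$$A=\begin{bmatrix}0&1\\0&\delta\end{bmatrix}$$
has $k\sim1/\delta$ and $d(A)\sim\delta^2/4$ as $\delta\to0$. Making $0$ a double eigenvalue changes the trace by $\delta$, and so needs a perturbation of norm at least $\delta/2$. For the distance $\operatorname{dist}(P,\lambda_0)$, the order $1/k$ in [9, Theorem 4] therefore cannot be improved, even for $2\times2$ matrices.

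Finally, consider replacing the second condition in (3) by the weaker condition $\sum_{j<m}\|A_j\|\le1$. This changes nothing for $m=1$. For $m\ge2$, inequality (4) and Propositions 6 and 9 remain valid with $R=1$, and the factors $2^{m-j}$ are needed only from (17) onward. Hence Theorem 10 still holds when $n=o(\log K)$, since then $r\to0$ in (16). In particular, Corollary 11(a) is unchanged. For unrestricted $n$, the inequalities $\beta\le1$ and $t\le F(t)/c_m$ give the upper bound with an extra factor $1/c_m$. We have not determined whether this factor can be removed.
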